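# The Least Favorable Prior for a Bounded Squared Mean Has Order √n Atoms Away from the Origin

Claude

*Autonomous unpublished manuscript*

**Abstract**

The square of a normal mean, known to lie in a symmetric interval, is estimated from $n$ observations under quadratic loss. We prove that, outside any fixed small neighborhood of the origin, the exact (symmetric) least favorable prior has order $\sqrt n$ atoms. For the mean itself the number is known to grow faster. The result extends to polynomials with positive second derivative that are increasing on the parameter interval, or even on a symmetric one. It covers the whole interval when the first derivative has no zero there. As an application, the exact minimax estimator is not asymptotically normal at any interior point where the first derivative is nonzero.

*AMS subject classification.* Primary 62C20. Secondary 62F12.

*Key words and phrases.* Bounded normal mean; discrete prior; least favorable prior; limit distribution; minimax estimator.

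## 1 Introduction

Let $X_1,\dots,X_n$ be independent $N(\theta,1)$ variables, where $\theta$ is known to lie in $I=[\tau_0,\tau]$. The minimax risk of estimating $q(\theta)$ is

$$\rho_n=\inf_\delta\sup_{\theta\in I}E_\theta\big(\delta(\bar X)-q(\theta)\big)^2. \tag{1.1}$$

The leading case is $q(\theta)=\theta^2$ on $[-\tau,\tau]$. More generally, we assume:

**(C)** $q$ is a polynomial with $q''>0$ on $I$. Either $q'\ge0$ on $I$ (the monotone case), or $q$ is even and $\tau_0=-\tau$ (the symmetric case).

A least favorable prior $\Pi_n$ exists, and in the symmetric case we take it symmetric. Its Bayes rule $\delta_n$ is the unique minimax estimator, and the risk of $\delta_n$ equals $\rho_n$ on the support of $\Pi_n$. The risk is analytic and nonconstant, so this support is finite. See Wald (1950) and Ghosh (1964).

Fan and Gijbels (1992) proved that $\rho_n\sim4\tau^2/n$ in the leading case, using smooth priors that pile up near $\pm\tau$. This gives the asymptotic value of the problem but says little about its solution $(\Pi_n,\delta_n)$, which is our subject.

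A local calculation suggests what the solution should look like. Near a fixed $\theta$ with $q'(\theta)>0$, one estimates a normal mean with risk at most $1+s^2=q'(\tau)^2/q'(\theta)^2$. The prior $e^{sx}dx$ has Bayes rule $Y+s$, whose risk is identically $1+s^2$. One might therefore expect the atoms to become dense on the scale $n^{-1/2}$, and $\delta_n$ to be asymptotically normal with a bias.

We prove that this does not happen. Section 2 shows that the number of atoms per standard error stays bounded near such a point, and determines the order of their total number. Section 3 deduces that no limit law of $\delta_n$ is normal. The upper bounds exclude a fixed neighborhood of a zero of $q'$, if there is one.

A related problem is the bounded mean, $q(\theta)=\theta$; see Casella and Strawderman (1981) and Bickel (1981). There Barletta and Dytso (2026) proved that the number of atoms is at least of order $\sqrt{n\log n}$. For priors maximizing mutual information, Abbott and Machta (2019) predicted the order $n^{2/3}$, and Firdaus, Barletta and Dytso (2026) proved a lower bound of that order; see also arXiv:2612.10235 and arXiv:2612.08808. In those problems all interior parameter values are locally equally hard. Under (C) they are not, and the order is smaller.

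We borrow three ideas. The picture of a locally periodic prior leaving an exponentially small ripple in the marginal density comes from the heuristic of Abbott and Machta (2019). Atoms are counted as zeros of an entire function, as in Dytso, Yagli, Poor and Shamai (2020). Our last lemma uses a sliding argument in the manner of Berestycki and Nirenberg (1991).

## 2 Main result

**Theorem 1.** *Assume (C), and let $\tau_1\in[\tau_0,\tau)$ satisfy $q'(\tau_1)>0$. There are constants $C$ and $C_\eta$, $\eta>0$, such that the following hold for all large $n$.*

*(a) The number of atoms of $\Pi_n$ in $[\tau_1,\tau]$ lies between $\sqrt n/C$ and $C\sqrt n$.*

*(b) Every subinterval of $[\tau_1,\tau]$ of length $C/\sqrt n$ contains an atom. Every subinterval of $[\tau_1,\tau-\eta]$ of length $1/\sqrt n$ contains at most $C_\eta$ atoms.*

**Proof.** Put $a=\sqrt n(\tau-\tau_0)$ and $x=\sqrt n(\tau-\theta)$. We then observe $Y=x+Z$, with $Z\sim N(0,1)$ and $x\in[0,a]$, and estimate

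$$T(x)=-\sqrt n\,q(\tau-x/\sqrt n)/q'(\tau)=aQ(x/a).$$

Here $Q$ is a fixed polynomial with $Q'(0)=1$ and $Q''<0$ on $[0,1]$. The interval $[\tau_1,\tau]$ becomes $[0,ba]$, with $Q'(b)>0$. On it we define

$$s(x)=\{T'(x)^{-2}-1\}^{1/2}\asymp\sqrt{x/a}.$$

Let $\Pi,\delta,\rho$ refer to the rescaled problem, and let $\vartheta\sim\Pi$. With $\phi$ the standard normal density, put

$$f=\phi*\Pi,\qquad \psi=f'/f,\qquad V(x)=\rho-E_x(\delta(Y)-T(x))^2.$$

Thus $V\ge0$ on $[0,a]$, and $V=0$ at the atoms. Unless stated otherwise, the positive constants $c,C$ depend only on $Q$, $b$ and orders of differentiation.

Given $Y=y$, the cumulants of $\vartheta-y$ are $\psi,1+\psi',\psi'',\dots$. Expand $\delta(Y)$ and $T(x)=T(Y-Z)$ by Taylor's formula at $Y$, and remove the powers of $Z$ by Gaussian integration by parts (Stein, 1981). Since $T^{(k)}=a^{1-k}Q^{(k)}(\cdot/a)$, this gives $V=-\phi*h$, where

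$$h=T'^2(2\psi'+\psi^2-s^2)+1-\rho+\sum_{j\ge1}a^{-j}P_j(y/a,\psi,\psi',\dots). \tag{2.1}$$

Here $T'^2s^2$ stands for $1-T'^2$, and the sum is finite. Each $P_j$ is a fixed polynomial, and each of its monomials carries at most $j+1$ differentiations of $\psi$ in total. The function $V$ is entire, and

$$V(x+iy)e^{-y^2/2}=-\int h(x+u)\phi(u)e^{iyu}\,du. \tag{2.2}$$

We will show that $h$ cannot be too small. Namely, there is a constant $D\ge1$ such that, for large $a$,

$$\max_{J_x}|h|\ge e^{-Da/(2x)},\qquad J_x=\big[x,\ x+2(Da/x)^{0.51}\big], \tag{2.3}$$

whenever $x\ge\sqrt a$ and $J_x\subset[0,ba]$. Given (2.3) and the elementary bounds of Lemma 1 below, we proceed as follows.

Let $x'$ attain the maximum in (2.3), and put $\Lambda=Da/x$. For a fixed large integer $k$, the function $G=h\cdot(f/f(x'))^k$ is a polynomial in $y/a$, $f$ and the derivatives of $f$. Since $|f(u+iy)|\le e^{y^2/2}f(u)$, Lemma 1 gives

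$$|G(x'+u+iy)|\le Ce^{C|u|+Cy^2}.$$

Hence the Fourier transform of $\phi(u)G(x'+u)$ is $O(e^{-cy^2})$. As $h'$ is bounded near $x'$, Parseval's identity and (2.2) yield

$$ce^{-3\Lambda/2}\le\int\phi(u)^2(hG)(x'+u)\,du\le C\int|V(x'+iy)|e^{-y^2/2-cy^2}dy.$$

Also $|V(x'+u+iy)|\le C(1+|u|)^Ce^{y^2/2}$. Therefore $|V(x'+iy)|\ge e^{-C\Lambda}$ for some $|y|\le C\sqrt\Lambda$. By Jensen's formula at that point, $V$ has at most $Cr^2$ zeros within distance $r$ of $x$, for every $r\ge|J_x|$.

When $x/a$ is bounded below, $|J_x|$ is bounded. This proves the upper bound in (b). For (a), lay intervals $J_x$ end to end, starting from $\sqrt a$. The number of atoms in them is at most

$$C\sum|J_x|^2\le C\int_0^a(a/x)^{0.51}dx\le Ca.$$

The two remaining pieces of $[0,ba]$ are covered by taking $r=\sqrt a$. The lower bounds follow from Lemma 1(b).

It remains to prove (2.3), and this is done in the following four lemmas. □

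**Lemma 1.** *Let $d(y)$ be the distance from $y$ to $[0,ba]$.*

*(a) $\rho=1+O(a^{-2/3})$.*

*(b) The function $\psi$ is analytic and bounded within a fixed complex distance of $[0,ba]$, and $|\psi^{(j)}(y)|\le C(1+d(y))^{j+1}$ for real $y$. Moreover, $f(y)\asymp\Pi[y-C,y+C]$ on $[0,ba]$.*

*(c) If $Ca^{1/3}\le x\le y\le ba$, then $f(y)\le Cs(x)^{-2}f(x)$. If $x\in[0,ba]$ and $y$ is real, then $f(y)\le Ce^{C|y-x|}f(x)$.*

**Proof.** (a) The estimator $T(Y)$ has risk $T'(x)^2+O(a^{-2})$. By the van Trees inequality (Gill and Levit, 1995), a smooth compactly supported prior with Fisher information $\mathcal I$ has Bayes risk at least $(ET')^2/(1+\mathcal I)$. Rescale a fixed such prior to $[0,a^{1/3}]$.

(b) If $b<1$, we argue with a slightly larger $b$. Let $\tilde\vartheta=\vartheta$ in the monotone case and $\tilde\vartheta=\min(\vartheta,a-\vartheta)$ in the symmetric case. Put $k(\tilde\vartheta)=E(\vartheta\mid\tilde\vartheta,Y=y)$. In the symmetric case,

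$$k=a/2-u\tanh\{u(a/2-y)\},\qquad u=a/2-\tilde\vartheta.$$

In both cases $|k-\tilde\vartheta|\le1$ and $k'\ge cT'\ge0$ for $y\le ba+1$. Hence

$$\delta'(y)=\mathrm{Cov}(T,k\mid y)\ge c\,\mathrm{Var}(T\mid y).$$

Since $\delta$ increases there and its risk is at most 2, we have $|\delta-T|\le3$ on $[0,ba]$. Each unit subinterval therefore contains a $y$ with $\delta'(y)\le7$. At such a point $E\{(T(\vartheta)-T(y))^2\mid y\}\le C$. Concavity gives $|T(\vartheta)-T(y)|\ge c|\tilde\vartheta-y|$, so $|\psi(y)|\le C$. The posterior mean $y+\psi(y)$ increases and lies in $[0,a]$. Thus $|\psi|\le C$ whenever $d(y)\le2$.

Analyticity now follows from $|f(u+iy)|\le e^{y^2/2}f(u)$ and Cauchy's estimate. Next,

$$E(e^{u(\vartheta-y)}\mid y)=e^{u^2/2}f(y+u)/f(y)$$

is bounded for $|u|\le1$ and $y\in[0,ba]$. This bounds the posterior moments and gives $f(y)\asymp\Pi[y-C,y+C]$. The posterior is stochastically increasing in $y$, which gives the polynomial bounds for $y<0$, and for $y>a$ when $b=1$. They are trivial when $d(y)\ge ca$.

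(c) Let $S=[x,\infty)$ in the monotone case and $S=[x,a-x]$ in the symmetric case. Then

$$\begin{aligned}\rho\,\Pi(S)&=E(\delta(Y)-T(\vartheta))^21_S(\vartheta)\\&\le E(T(Y)-T(\vartheta))^21_S(Y)+Cf(x)\\&\le\{T'(x)^2+Ca^{-2}\}\Pi(S)+Cf(x).\end{aligned}$$

We used that $\delta$ minimizes the posterior loss. We also exchanged $1_S(\vartheta)$ and $1_S(Y)$ twice. By (b), each exchange costs at most $C\int(1+|u-x|)^C\phi(u-x)\,d\Pi(u)\le Cf(x)$.

By (a), $\Pi(S)\le Cs(x)^{-2}f(x)$. Also $f\le2f(x)+\Pi(S)$ on $S$. This proves the first claim. The second follows from the case $x=ba$, part (b), the monotonicity of $f$ on $(-\infty,0]$, and symmetry where it applies. □

Suppose that $\xi\in[0,ba]$ and $ba-\xi\to\infty$. By Lemma 1, along a subsequence $\Pi(\xi+\cdot)/f(\xi)$ converges vaguely, and the translates of $\psi,h,V$ converge locally uniformly. We call the result a *local limit* and keep the same letters for it. After dividing $h$ and $V$ by a positive constant, it satisfies

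$$h=2\psi'+\psi^2-s^2,\qquad V=-\phi*h,\qquad V\ge0\text{ on }[0,\infty),\qquad V=0\text{ on }\operatorname{supp}\Pi, \tag{2.4}$$

with a constant $s\ge0$. It inherits Lemma 1(b), with $[0,\infty)$ in place of $[0,ba]$, and $f(x)\le Ce^{C|x|}$.

We need two standard facts about a function $G$ that is analytic on a disc with real center $x$.

**(A)** Let the radius be $4r$, and let $|G|\le e^N$ with $N\ge1$. For any interval $J\ni x$ of length $r$,

$$r^j|G^{(j)}(x)|\le C\big(N^{2j}\max_J|G|+e^{-N}\big),\qquad |G(x)|\le C\Big(\frac{N^2}r\int_J|G|+e^{-N}\Big).$$

To see this, apply the Markov and Nikolskii inequalities to the Taylor polynomial of degree $CN$.

**(B)** Let the radius be $c\omega$ with $\omega$ large. Suppose that $|G|\le e^{C\omega^2}$, and that $|G|\le1$ on the real diameter. By the two-constants theorem, $|G(z)|\le e^{C'\omega|\mathrm{Im}\,z|}$ on the disc of half the radius. In particular, $G^{(j)}(x)=O(\omega^j)$.

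The idea behind the next lemma is as follows. A lattice prior of frequency $\omega$ leaves a ripple of size about $e^{-\omega^2/2}$ in $h$. If $fh^2$ decays at rate $\sigma$, the ripple in the risk is displaced by $\sigma$. A displacement by a whole number of periods would put the atoms at minima of the risk.

**Lemma 2.** *There is an $\omega_0$ with the following property. Let $\omega_0\le\omega\le a^{0.21}$, $0\le\sigma\le\omega^{0.01}$ and $\sigma\omega\in2\pi\mathbb Z$. Let $[x_0-\omega^{1.02},x_0+\omega^{1.02}]\subset[0,ba]$, and put*

$$\lambda=\sigma-s(x_0),\qquad\kappa=\frac{\sigma\lambda}{4\omega^2},\qquad\epsilon(z)=\exp\{-(\omega^2+\lambda z-\kappa z^2)/2\}.$$

*If $|h(x_0+x)|\le2\epsilon(x)$ for $|x|\le\omega^{1.02}$, then $|h(x_0)|<\epsilon(0)$.*

**Proof.** Move the origin to $x_0$, and suppose that $|h(0)|\ge\epsilon(0)$. Write $s$ for the constant $s(x_0)$, and put

$$z=x+iy,\qquad\ell=\omega^{1.01},\qquad\alpha=\omega^{-1.015},\qquad\omega_x=\omega+\lambda x/(2\omega).$$

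Note that $a\ge\omega^{4.7}$. The symbol $\lesssim$ allows a factor $\exp(C\omega^{0.04})$. Up to such a factor, $\epsilon(x)$ equals $e^{-\omega_x^2/2}$ for $|x|\le\ell$.

The estimates below hold for $|x|\le c\ell$, where $c$ is reduced finitely many times from $1$ to $1/2$. In a Gaussian convolution evaluated at $z$, the part of the line outside the preceding range contributes at most $e^{y^2/2-c\ell^2}$, by Lemma 1. We drop such terms.

*Step 1: the slope of $f$.* Write (2.1) as

$$2\psi'+\psi^2-s^2+\mathcal E[\psi]=h/T'^2. \tag{2.5}$$

By Lemma 1, $2\psi'=s^2-\psi^2+O(\omega^{-3})$ for $|x|\le\omega^{1.02}$. We claim that

$$|\psi+s|\le3\alpha\quad\text{for }|x|\le\ell. \tag{2.6}$$

If $|\psi|\ge s+\alpha$ at such a point, then $\psi'\le-(|\psi|-s)^2/4$. So $\psi$ blows up within distance $4/\alpha$ on one side, which is impossible. This proves (2.6) when $s\le\alpha$.

Now let $s>\alpha$, and suppose that $\psi+s\ge\alpha$ at such a point. To its right, $\psi'\ge s(\psi+s)/8$ as long as $\psi\le s/2$. Hence $\psi\ge s/2$ on $[\omega^{1.02}/2,\omega^{1.02}]$, and $f$ grows there by a factor at least $\exp(\omega^{0.005}/4)$. This contradicts Lemma 1(c), which applies because $s^2\gg a^{-2/3}$.

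*Step 2: a smooth approximation to $f$.* Given $F$, let $k_F$ solve $k'=sk+F$ with $k(\ell)=\psi(\ell)+s$. Put

$$\mathcal NF=-\tfrac12\big(k_F^2+\mathcal E[k_F-s]\big).$$

For $F_*=\psi'-s(\psi+s)$, equation (2.5) reads

$$F_*=\mathcal NF_*+h/(2T'^2). \tag{2.7}$$

Iterate $\mathcal N$ from $F=0$ for $\lfloor\omega^3\rfloor$ steps. We work on neighborhoods of the square $|x|,|y|\le\ell$, whose width starts at 2 and decreases by $\omega^{-3}$ at each step. The kernel $e^{s(z-\zeta)}$ is bounded for $\zeta$ on the segment from $\ell$ to $z$. Thus a change of size $\Delta$ in $F$ changes $k_F$ and $k_F'$ by $O(\ell\Delta)$. Each further derivative costs $O(\omega^3)$, by Cauchy's estimate.

The first iterate is $O(\alpha^2)$, and $F=O(\alpha^2)$ implies $k_F=O(\alpha)$. By the structure of the $P_j$, successive differences therefore shrink by a factor $C(\alpha\ell+\ell\omega^3/a)=o(1)$. Within distance $1/2$ of the square, the last iterate $F_0$ satisfies

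$$k_{F_0}=O(\alpha),\qquad F_0-\mathcal NF_0=O(e^{-\omega^3}).$$

Put $F=F_*-F_0$ and $M=1+\max_{[-\ell,\ell]}|F|/\epsilon$. Since $\lambda\ge-s$, the function $e^{-sx}\epsilon(x)$ is nonincreasing. Hence $|k_{F_*}-k_{F_0}|\le2\ell M\epsilon$. By (A), with $N=\omega^2$, $r=c\omega^{-0.01}$ and $J\subset[-\ell,\ell]$, we have $|F^{(j)}|\le C\omega^{4.01j}M\epsilon$. The derivatives of $k_{F_*}$ and $k_{F_0}$ are bounded on $[-\ell,\ell]$. Subtracting the equation for $F_0$ from (2.7) gives

$$M\le C+C(\alpha\ell+\omega^{4.01}/a)M,$$

so $M\le C$.

The function $\epsilon$ is monotone on $[-\ell,\ell]$. Define $p$ by $p'/p=k_{F_0}-s$, with $p=f$ at the endpoint where $\epsilon$ is smallest. Multiply $\Pi$ by a constant so that $p(0)=1$. On the square,

$$p(z)=e^{-sz}p_1(z),\qquad p_1=1+o(1),\qquad p_1^{(j)}=O(\alpha)\quad(j\ge1).$$

For $w=\log(f/p)$ we have $w''=sw'+F$ and $|w|+|w'|\le C\ell^2\epsilon$.

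Since $|f(z)/p(z)|\le Ce^{y^2/2}$, fact (B) applies to $(f/p-1)/(\omega^3\epsilon)$. It shows that $w$ and $F$ are analytic and bounded for $|y|\le c\omega$. A second use of (B) gives $F^{(j)}=O(\omega^j\epsilon)$. Differentiating the equation for $F$ four times, we obtain

$$w^{(j)}=O(\omega^3\epsilon)\quad(j\le5),\qquad w^{(6)}=\big(h/(2T'^2)\big)^{(4)}+O(\omega^3\epsilon). \tag{2.8}$$

*Step 3: an identity.* Put

$$g(x)=\int_{-3\omega}^{3\omega}p(x+iy)\phi(y)\,dy=e^{-sx-s^2/2}(1+o(1)).$$

Let $\mu$ be the restriction of $\Pi-g\,dx$ to $[-\ell,\ell]$, and let $v=\phi*\mu$. The mean value property of $p$ gives $v=f-p+O(e^{-4\omega^2}p)$. Hence $v=pw+O(\omega^C\epsilon^2p)$. By (A), this relation may be differentiated.

We now remove the exponential trends. With $\nu=s+\lambda/2$, put

$$\tilde h(x)=e^{\lambda x/2-\lambda^2/8}h(x-\lambda/2),\qquad\tilde v(x)=e^{\nu x+\nu^2/2}v(x+\nu).$$

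Then $\tilde V(z):=e^{\lambda z/2}V(z)$ equals $-\phi*\tilde h$, and $\tilde v=\phi*(e^{\nu x}\mu)$. Let $W=\phi*\tilde v$. Both $|\tilde V(z)|$ and $|W(z)|$ are $\lesssim e^{(y^2-\omega^2)/2}$.

For $x_1$ in the current range and $m=\omega\log^2\omega$, let

$$\chi(z)=\exp\{-\kappa z^2-\cosh((z-x_1)/m)\}.$$

By Fourier inversion, for real $u$,

$$(\chi\tilde V)(u)=\frac1{2\pi}\int d\xi\int_{\mathbb R}(\chi\tilde V)(z)\,e^{-(z-u)^2/4+i\xi(z-u)}\,dz.$$

For $|\xi|\le2\omega$, move the inner contour to $\mathrm{Im}\,z=\xi$. The exponent becomes $-(\bar z-u)^2/4-\xi^2$. For larger $|\xi|$, move it to $\mathrm{Im}\,z=2\omega\operatorname{sign}\xi$, where the exponential has modulus $e^{-(x-u)^2/4+\omega^2-2\omega|\xi|}$. Now integrate against $e^{\nu u}d\mu(u)$. Since $V$ vanishes at the atoms,

$$-\int_{-\ell}^{\ell}\chi e^{\sigma x}Vg\,dx=\frac1{\sqrt\pi}\iint_{|y|\le2\omega}\chi(z)\tilde V(z)\overline{W(z)}\,e^{-y^2}dx\,dy+O(e^{-1.4\omega^2}). \tag{2.9}$$

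The modulus of the right side is $\lesssim e^{-\omega^2}$, and the integrand on the left is nonnegative. As $x_1$ is arbitrary, (A) gives

$$0\le V(x)\lesssim\epsilon(x)^2. \tag{2.10}$$

*Step 4: $h$ has a single local frequency.* Linearize (2.1) at $p'/p$. This gives $h=h_1+O(\omega^C\epsilon^2)$, where $h_1$ is a linear combination of derivatives of $f/p-1$ with bounded analytic coefficients. Thus $|h_1(z)|\le\omega^Ce^{y^2/2}$. In $\phi*h_1$, move the contour to height $\omega_x\operatorname{sign}y$. We find

$$|V(z)|\lesssim\epsilon(x)^2e^{y^2/2}\qquad(|y|\ge2\omega_x). \tag{2.11}$$

The function $\log|V|+\omega^2+\lambda x-\omega_xy$ is subharmonic in the trapezoid $|x|\le c\ell$, $0\le y\le2\omega_x$. By (2.10) and (2.11), it is at most $C\omega^{0.04}$ on the bottom and top. It is at most $C\omega^2$ on the two sides, whose harmonic measure from the reduced range is $O(\exp(-c\omega^{0.01}))$. Therefore

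$$|V(z)|\lesssim\epsilon(x)^2e^{\omega_x|y|}\qquad(|y|\le2\omega_x). \tag{2.12}$$

Inverting (2.2) gives $h(x)=-\int V(x+iy)\phi(y)\,dy$. By (2.2) and Lemma 1, the integrand is $O(y^{-4})$. Combined with (2.11), this shows that the range $|y|\ge2\omega_x$ contributes $\lesssim\epsilon^{3/2}$. Define $\Phi(z)=\omega z+\lambda z^2/(4\omega)$ and

$$A(z)=-\frac{2e^{-i\Phi(z)}}{\epsilon(z)}\int_{\omega/2}^{3\omega/2}V(z-iu)\phi(u)\,du.$$

By (2.12), $|A(z)|\lesssim1$ for $|y|\le\omega/4$, and on the real line

$$h=\epsilon\,\big\{\mathrm{Re}(Ae^{i\Phi})+O(e^{-\omega^2/9})\big\}. \tag{2.13}$$

By (A), the derivatives of the error term are also exponentially small.

On an interval $J$ of length $\omega/16$, (A) gives $|A^{(j)}|\le C\omega^{-0.92j}(1+\max_J|A|)$. So $A$ is almost constant over one period of $e^{i\Phi}$. The assumptions $|h|\le2\epsilon$ and $|h(0)|\ge\epsilon(0)$ now imply

$$|A^{(j)}|\le C\omega^{-0.92j}\quad(j\ge0),\qquad|A(x)|\ge\tfrac12\quad\text{for }|x|\le c\omega^{0.92}. \tag{2.14}$$

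*Step 5: the sign of (2.9).* Take $x_1=0$. By (2.11) and (2.12), the region $\big||y|-\omega\big|>\omega^{0.1}$ contributes $O(\exp(-\omega^2-\omega^{0.19}))$.

Put $E(x)=e^{-(\omega^2-\kappa x^2)/2}$ and $A_1=Ae^{i\Phi}$. For $|u|\le\omega^{0.1}$, relations (2.8), (2.13) and (2.14) give

$$\begin{aligned}\tilde h(x+u)&=c_1E(x)\big\{\mathrm{Re}\big(A_1(x)e^{i\omega_x(u-\lambda/2)}\big)+O(\omega^{-0.7})\big\},\\ \tilde v^{(6)}(x+u)&=c_2E(x)p_1(x)\big\{\mathrm{Re}\big(A_1(x)e^{i\omega_x(u+\nu)}\big)+O(\omega^{-0.7})\big\}.\end{aligned}$$

The lower derivatives of $\tilde v$ are $O(c_2E\omega^{-0.7})$. Here and below, the $c_j$ are positive, independent of $x$, and of size $\exp(O(\omega^{0.04}))$.

Compute $\tilde V$ and $W$ as in (2.2), integrating by parts six times for $W$. The range $|u|>\omega^{0.1}$ is negligible. The factor $-y^{-6}$ from the integrations cancels the minus sign in $\tilde V=-\phi*\tilde h$. For $|y-\omega|\le\omega^{0.1}$ we get

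$$\tilde V\,\overline W\,e^{-y^2}=c_3E^2p_1\big\{|A|^2e^{i\sigma\omega_x-(y-\omega_x)^2}+O(\omega^{-0.7})\big\}.$$

By the choice of $\kappa$, we have $\sigma\omega_x-2\kappa x\omega=\sigma\omega\in2\pi\mathbb Z$. Hence the integrand in (2.9) equals

$$c_4e^{-\omega^2}p_1(x)\,e^{-\cosh(z/m)}\big\{|A(x)|^2e^{-(y-\omega_x)^2}+O(\omega^{-0.7})\big\}.$$

The factor $e^{-\cosh(z/m)}$ has positive real part, except where its modulus is below $e^{-c\log^2\omega}$. Negative $y$ contribute the complex conjugate. By (2.14), the right side of (2.9) is at least

$$c_4e^{-\omega^2}\big(c\,\omega^{0.92}-C\omega^{0.41}\big)>0.$$

The left side is nonpositive, which is a contradiction. □

**Lemma 3.** *If a local limit satisfies $|h(x)|\le\exp(-x^{1.004}/2)$ for all $x\ge0$, then $h\equiv0$.*

**Proof.** Suppose not. In this proof the constants may depend on the limit. Differentiating $hf^2=2ff''-f'^2-s^2f^2$ gives

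$$U:=f'''-s^2f'=\tfrac12fh'+f'h=(hf^2)'/(2f). \tag{2.15}$$

Since $h''$ is bounded on $[0,\infty)$, both $h'$ and $U$ are $O(\exp(-cx^{1.004}))$ there. Put

$$v(x)=-\int_0^\infty\frac{\cosh su-1}{s^2}\,U(x+u)\,du,$$

where the kernel is $u^2/2$ if $s=0$. Then $p=f-v$ solves $p'''=s^2p'$, and $p=\phi*g$ for another solution $g$ of this equation. Since $f\ge e^{-Cx}$ for $x\ge0$, the leading term of $p$ at $+\infty$ is positive. Thus, for some $\beta\in\{-s,0,s\}$, both $f$ and $g$ lie between $ce^{\beta x}$ and $Cx^2e^{\beta x}$ for large $x$.

Let $t\to\infty$, and let $\preceq$ allow a factor $e^{Ct}$. Put

$$N=\max_{x\ge0}e^{tx}|h(x)|,\qquad X=t^{300},\qquad\gamma=1/X.$$

As $h$ is analytic and not identically zero, $N\ge c$. The functions $h,h',U,v,v'$ are $O(e^{-10tx})$ beyond $X$, and $O(e^{C|x|})$ for $x<0$. Using (A) on $[0,X]$, we get

$$\int e^{(t+2\gamma)x}(|h|+|h'|)\,dx\preceq N,\qquad|v|+|v'|\preceq Ne^{(\beta-t)x}\quad\text{on }\mathbb R. \tag{2.16}$$

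Let $\sigma=2t-\beta+2\gamma$. Since $V$ vanishes on the support of $\Pi$, and $v=\phi*(\Pi-g\,dx)$,

$$\int e^{\sigma x}Vg\,dx=\int h(x)\,e^{\sigma x+\sigma^2/2}\,v(x+\sigma)\,dx.$$

By (2.16), the right side is $\preceq N^2$, because $\sigma^2/2+(\beta-t)\sigma=O(t)$. As $V\ge0$ on $[0,\infty)$, it follows that

$$\int e^{(2t+2\gamma)x}|V|\,dx\preceq N^2. \tag{2.17}$$

Write $\hat U(\zeta)=\int e^{\zeta x}U\,dx$ and $y=\mathrm{Im}\,\zeta$.First consider the line $\mathrm{Re}\,\zeta=2t-\beta+\gamma$. Substitute $f=p+v$ in $\frac12fh'+f'h$. By (2.16), the terms with $v$ have transform $\preceq N^2$. The function $p$ is a combination of terms $x^je^{\beta'x}$ with $j\le2$ and $-s\le\beta'\le\beta$. Moreover, $\hat h=-e^{-\zeta^2/2}\hat V$. So (2.17) gives

$$|\hat U|\preceq N^2(1+|y|)^3\max\big(1,\ e^{y^2/2-2t^2}\big). \tag{2.18}$$

Let $U_+=f_+'''-s^2f_+'$, where $f_+=\phi*(1_{[-2t,\infty)}\Pi)$. Its transform is entire and bounded on vertical strips. For $\mathrm{Re}\,\zeta<-\beta$,

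$$\hat U_+(\zeta)=(s^2\zeta-\zeta^3)\,e^{\zeta^2/2}\int_{[-2t,\infty)}e^{\zeta x}d\Pi(x).$$

On the line $\mathrm{Re}\,\zeta=-\beta-\gamma$, this yields

$$|\hat U_+|\preceq(1+|y|)^3e^{-y^2/2}. \tag{2.19}$$

The corresponding formula for $U-U_+$ gives $|\hat U-\hat U_+|\preceq(1+|y|)^3e^{-y^2/2-t^2}$ when $\mathrm{Re}\,\zeta$ is $t+O(1)$ or $2t+O(1)$. In particular, (2.18) also holds for $\hat U_+$.

On the middle line $\mathrm{Re}\,\zeta=t-\beta$, the subharmonic function $\log|\hat U_+|$ is at most the Poisson integral of its values on the two outer lines. Their kernels are equal, and each has mass $1/2$. Each gives mass at least $c$ to $|y|\ge t$, because the strip has width about $2t$. The product of the bounds (2.18) and (2.19) is

$$N^2(1+|y|)^6\exp\{-\min(y^2/2,\ 2t^2)\}.$$

Hence $|\hat U_+|\preceq N(1+|y|)^3e^{-ct^2}$ on the middle line. For $|y|>X$, replace (2.18) by the trivial bound $e^{CtX}$, which gives $|\hat U_+|\le e^{CtX-y^2/5}$ there.

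Fourier inversion now yields $|U(x)|\preceq Ne^{-ct^2}e^{(\beta-t)x}$. Integrating the last form of (2.15) from $+\infty$, we get $e^{tx}|h(x)|\preceq Ne^{-ct^2}$ on $[0,X]$. The maximum defining $N$ is attained in this interval. So $1\le e^{Ct-ct^2}$, which is false for large $t$. □

**Lemma 4.** *There is a constant $D$ for which (2.3) holds.*

**Proof.** Fix a large $r_0$, depending only on $Q$ and $b$, and let $r_1\ge r_0$. For $0\le\xi\le x\le ba$, put $r=r_0+x-\xi$ and $B=\lceil\min(r,r_1)^{0.506}\rceil$. Define $L=L_\xi$ by

$$L'=2\pi B/\sqrt L-s(x),\qquad L(\xi)=r_0^{1.004}. \tag{2.20}$$

Since $s$ is bounded, comparison with a subsolution and a supersolution gives

$$\min(r,r_1)^{1.004}\le L\le9r^{1.004}. \tag{2.21}$$

Next, $(L^{3/2})'\le3\pi B$, so $L\le C_1(1+x)^{2/3}$ with $C_1=C_1(r_1)$. Take $D=D(r_1)\ge r_1$ large. Since $s\ge c\sqrt{x/a}$, the function $Da/x$ is a supersolution of (2.20) for $x\ge CD^{2/5}a^{3/5}$. Below that point it exceeds $C_1(1+x)^{2/3}$. Consequently,

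$$L\le\min\{C_1(1+x)^{2/3},\ Da/x\}=O(a^{2/5}). \tag{2.22}$$

Suppose that the lemma is false. Then for each $r_1$ there are arbitrarily large $a$ for which (2.3), with $D=D(r_1)$, fails on some $J_{x_2}=[x_2,x_3]$. By (2.22),

$$|h|<e^{-L_\xi/2}\quad\text{on }[x_2,x_3],\qquad\text{for every }\xi\le x_2.$$

Decrease $\xi$ from $x_2$ until $|h|$ first touches $e^{-L_\xi/2}$ somewhere on $[\xi,x_3]$, or until $\xi=0$. At that moment,

$$|h|\le e^{-L_\xi/2}\quad\text{on }[\xi,x_3]. \tag{2.23}$$

Suppose that contact occurs at $x_0$; necessarily $x_0<x_2$. Put $\omega^2=L(x_0)$ and $\sigma=2\pi B(x_0)/\omega$. By (2.21) and (2.22),

$$\omega_0\le\omega\le a^{0.21},\qquad\sigma\le\omega^{0.01}.$$

Also $x_0+\omega^{1.02}\le x_3$. This follows from $\omega^2\le2Da/x_2$ if $x_0\ge x_2/2$, and from $x_2\ge\sqrt a$ otherwise.

Assume for the moment that $x_0-\omega^{1.02}\ge\xi$. Let $L_0$ solve the differential equation in (2.20) with $B$ frozen at $B(x_0)$ and $L_0(x_0)=\omega^2$. Since $B$ is nondecreasing, $L\ge L_0$ on both sides of $x_0$. Using $|s(x_0+x)-s(x_0)|\le C\sqrt{|x|/a}$, we find

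$$L_0(x_0+x)=\omega^2+\lambda x-\kappa x^2+O(\omega^{-1/2})\qquad(|x|\le\omega^{1.02}),$$

with $\lambda$ and $\kappa$ as in Lemma 2. Then (2.23), with equality at $x_0$, contradicts that lemma.

Hence $x_0-\xi<\omega^{1.02}$. By (2.21), this forces $r\le2r_0$ at $x_0$. So $|h(x_0)|\ge c>0$ at a point within $r_0$ of $\xi$, where $c$ does not depend on $r_1$.

Now let $r_1\to\infty$, with $a$ large enough at each stage, and take a local limit at $\xi$. Note that $x_3-\xi\to\infty$. By (2.21) and (2.23), the limit satisfies the hypothesis of Lemma 3. (The constant factor removed in (2.4) is absorbed by $r_0$.) So $h\equiv0$.

If contact occurs along the sequence, this contradicts the lower bound just obtained. Otherwise $\xi=0$, so the limit has $s=0$ and is supported on $[0,\infty)$. Then $\psi(-3)\ge3$ and $\psi'\ge-1$, so $h(-3)\ge7$. This is again a contradiction. □

## 3 Application

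We now turn to the distribution of the exact minimax estimator.

**Theorem 2.** *Assume (C), and let the true value $\theta$ be an interior point of $I$ with $q'(\theta)\ne0$. There are constants $c,C>0$, depending on $\theta$, with the following properties.*

*(a) Every subsequence has a further subsequence along which*

$$\frac{\sqrt n\,(\delta_n-q(\theta))}{q'(\theta)}\ \xrightarrow{d}\ \frac{\sum_jw_jx_j\phi(Z-x_j)}{\sum_jw_j\phi(Z-x_j)}. \tag{3.1}$$

*Here $w_j>0$, and $(x_j)_{j\in\mathbb Z}$ is increasing, with gaps at most $C$ and at most $C$ points in any unit interval. None of these limits is normal or degenerate.*

*(b) For large $n$, the risk of $\delta_n$ equals $\rho_n$ at some point within $C/\sqrt n$ of $\theta$, and is at most $(1-c)\rho_n$ at another such point.*

*(c) With probability tending to one, the posterior under $\Pi_n$ has an atom of mass at least $c$.*

**Proof.** By symmetry we may assume that $q'(\theta)>0$. Choose $\tau_1<\theta$ with $q'(\tau_1)>0$, and take a local limit at $\xi=\sqrt n(\tau-\theta)$. By Theorem 1(b) and Lemma 1(b), the limiting measure is discrete with the stated spacing, and its $\psi$ is bounded on the whole line. By (2.3), its $h$ is not identically zero. By (2.2), neither is its $V$.

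Taylor's formula gives

$$\{\delta(\xi+y)-T(\xi)\}/T'(\xi)\to y+\psi(y)$$

locally uniformly. After reflection this is (3.1). The function $y+\psi(y)$ is continuous and strictly increasing. If $Z+\psi(Z)$ were normal, this function would be affine, and the bounded function $\psi$ would be constant. Then $V$ would be constant by (2.4), and hence zero, since it vanishes at the atoms. This proves (a).

The first claim in (b) follows from Theorem 1(b). If the second failed, the $V$ of some local limit would vanish on an interval, and hence identically.

For (c), the proof of Lemma 1(b) shows that half of the posterior mass lies within a bounded distance of $Y$. By Theorem 1(b), that region contains a bounded number of atoms. □

Fan and Gijbels (1992) reduced the estimation of a quadratic functional on a symmetric line segment to the squared mean problem. Theorem 2 therefore also describes the exact minimax estimator in their one-dimensional subproblems.

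The restriction $\eta>0$ in Theorem 1(b) is necessary. If $\xi\to\infty$ and $\xi/a\to0$, a local limit has $s=0$ and $V\ge0$ on the whole line. The estimator $Y+\psi(Y)$ then has risk at most one. Since $Y$ is admissible, $\psi=0$, and the limit is Lebesgue measure. Thus, as one moves inward from $\tau$, the atoms first become dense on the scale of the standard error and then separate again.

We have not determined whether the limits in (3.1) are lattices with geometric weights, the form that Mallows (1978) conjectured in a related problem. We also leave open the number of atoms near a zero of $q'$.

## References

[1] Abbott, M.C. and Machta, B.B. (2019). A scaling law from discrete to continuous solutions of channel capacity problems in the low-noise limit. *J. Stat. Phys.*, **176**, 214-227.

[2] Barletta, L. and Dytso, A. (2026). Fisher information and support complexity of Gaussian mixtures. arXiv:2610.21726.

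[3] Berestycki, H. and Nirenberg, L. (1991). On the method of moving planes and the sliding method. *Bol. Soc. Brasil. Mat.*, **22**, 1-37.

[4] Bickel, P.J. (1981). Minimax estimation of the mean of a normal distribution when the parameter space is restricted. *Ann. Statist.*, **9**, 1301-1309.

[5] Casella, G. and Strawderman, W.E. (1981). Estimating a bounded normal mean. *Ann. Statist.*, **9**, 870-878.

[6] Dytso, A., Yagli, S., Poor, H.V. and Shamai, S. (2020). The capacity achieving distribution for the amplitude constrained additive Gaussian channel: an upper bound on the number of mass points. *IEEE Trans. Inform. Theory*, **66**, 2006-2022.

[7] Fan, J. and Gijbels, I. (1992). Minimax estimation of a bounded squared mean. *Statist. Probab. Lett.*, **13**, 383-390.

[8] Firdaus, I M.T.H., Barletta, L. and Dytso, A. (2026). An $A^{4/3}$ lower bound on the support cardinality of the amplitude-constrained AWGN channel. arXiv:2612.01667.

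[9] Ghosh, M.N. (1964). Uniform approximation of minimax point estimates. *Ann. Math. Statist.*, **35**, 1031-1047.

[10] Gill, R.D. and Levit, B.Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér-Rao bound. *Bernoulli*, **1**, 59-79.

[11] Mallows, C.L. (1978). Problem 78-4: Minimizing an integral. *SIAM Rev.*, **20**, 183.

[12] Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.*, **9**, 1135-1151.

[13] Wald, A. (1950). *Statistical Decision Functions*. Wiley, New York.
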